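# On Root-$n$ Inference for Variance Functions with Arbitrary Means and No Replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent normal observations whose variances are a parametric, strictly monotone function of their means. The means lie in a known compact interval and are spread out enough to determine the parameters. They are otherwise arbitrary, and each is observed once. We show that in the power-of-the-mean model with a positive exponent, both scale and exponent can nevertheless be estimated at the rate $n^{-1/2}$, with an asymptotically normal estimator and chi-square tests. This rate is impossible for negative exponents and in the exponential variance model. For polynomial variance functions the question is decided, apart from a boundary case, by the position of the complex critical points of the polynomial. The main tool is a reflection principle for normal mixtures along a curve, derived from Pick's theorem.

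*Key words and phrases.* Completeness, heat equation, incidental parameters, method of images, polynomial variance model, power-of-the-mean model.

## 1. Introduction

The variability of a measurement often depends on its level. Consider observations

$$y_i=g_i+V_\theta(g_i)^{1/2}Z_i,\qquad 1\le i\le n,\tag{1.1}$$

with unknown means $g_i$, independent standardized errors $Z_i$ and a variance function known up to $\theta\in\mathbb R^d$. Müller and Zhao (1995) sought inference for $\theta$ that does not depend on the shape of the regression function. They obtained the parametric rate when $g_i=g(t_i)$ for a function $g$ with at least two derivatives.

We ask whether the means need any structure at all. Their number then equals the number of observations, and there are no residuals. For normal errors we show that $\sqrt n$-consistent inference is still possible for a large class of variance functions (Theorems 4.2 and 5.1). We also determine, up to a boundary case, which strictly monotone power, exponential and polynomial variance functions permit it (Theorem 4.3).

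Most methods for variance functions compare observations with nearly equal means. Such observations come from smoothness, whose effect on the rate was found by Wang, Brown, Cai and Levine (2008), or from replication [Raab (1981), Wang, Ma and Carroll (2009)]. With neither, (1.1) is the problem of Neyman and Scott (1948) with strata of size one. A constant variance is then estimable only at the rate $\log\log n/\log n$, even for bounded means and normal errors [Kotekal (2024)]. Bruni and Koch (1985) studied identifiability of continuous normal mixtures, without rates.

We know of parametric rates in only two cases, each due to a symmetry. For $V(\mu)=\theta\mu^2$, the sign of $y_i$ has a law free of $g_i>0$. For affine $V$ one obtains the normal variance–mean mixtures, whose densities are symmetric after an exponential tilt [Korsholm (2000), Belomestny and Panov (2018)].

We replace symmetry by an inequality. Under a condition on the inverse of $V$, every linear combination $f$ of the densities $N(\mu,V(\mu))$ satisfies

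$$\int (y-a)f(y)^2w(y)\,dy\ge0,$$

where $V(a)=0$ and $w$ is an explicit positive weight. The part of $f$ to the left of $a$ is therefore a bounded linear function of the part to the right. This yields exactly unbiased estimating equations. Eliminating incidental parameters by such equations is the idea of functional differencing [Bonhomme (2012)]; the difficulty here is to prove that they exist and carry information. Their construction is a converse, with signed images, to the method of images for Brownian motion [Lerche (1986)].

Three examples illustrate the results. In each, the means range over a compact interval of positive numbers.

(A) For $V(\mu)=\theta_1\mu^{\theta_2}$ with both parameters unknown, the minimax rate is $n^{-1/2}$ if $\theta_2>0$. It is slower if $\theta_2<0$, and also for $V(\mu)=\theta_1e^{\theta_2\mu}$ with $\theta_2\ne0$.

(B) For the negative binomial form $\theta_1\mu+\theta_2\mu^2$, with $\theta_1>0$ and $\theta_2\ge0$, the rate is $n^{-1/2}$. For $\theta_1+\theta_2\mu^2$ with positive coefficients, it is slower by a power of $n$.

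(C) For the overdispersed binomial form $\theta\mu(1-\mu)$ with means in $[b_0,b_1]\subset(0,1/2)$, the rate is $n^{-1/2}$ if $b_1<(2-\sqrt2)/4\approx0.146$. It is slower by a power of $n$ if $b_1$ exceeds this value.

Section 2 describes the model and Section 3 the estimators. The main results are in Sections 4 and 5, and the proofs in Sections 6–8.

The scope of the results should be kept in mind. Unlike Müller and Zhao, we assume normal errors; with no condition on the error law, scatter among the means could not be told from noise. The constants may be very large when the noise is small relative to the means, and we make no claim of efficiency.

## 2. A variance function model with arbitrary means

We assume the following.

**(M1)** In (1.1) the $Z_i$ are independent $N(0,1)$. The $g_i$ lie in a known interval $I=[b_0,b_1]$, $b_0<b_1$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior.

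**(M2)** There are a compact interval $J\subset(0,\infty)$ and a function $M_\theta(v)$, real analytic in $(\theta,v)$ near $\Theta\times J$, such that $M_\theta'>0$, $I\subset M_\theta(J)$ and $V_\theta=M_\theta^{-1}$.

Decreasing variance functions are covered by changing the sign of the data. A dot will denote the gradient in $\theta$.

**(M3)** For a fixed $\kappa>0$, the empirical distribution $G_n$ of the means belongs to the set $\mathcal G$ of probability measures $G$ on $I$ with

$$\int(V_\theta-V_{\theta'})^2\,dG\ge\kappa|\theta-\theta'|^2\quad\text{for all }\theta,\theta'\in\Theta.$$

A condition of this kind would be needed even if the means were known. The set $\mathcal G$ is weakly compact.

The last condition is the one that gives the parametric rate. Write $\Delta_r=\{v\in\mathbb C:|v-r|<r\}$.

**(M4)** There are $S>\max J$ and $C_0$ such that every $M_\theta$ extends holomorphically to $\Delta_S$ and is increasing on $(0,2S)$. The limit $a_\theta=M_\theta(0+)$ is finite and continuous in $\theta$, and

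$$\operatorname{Re}\frac{M_\theta(v)-a_\theta}{v}\ge-C_0,\qquad v\in\Delta_S .$$

With $I\subset(0,\infty)$, we study three families:

1. *power-of-the-mean model*, $V_\theta(\mu)=\theta_1\mu^{\theta_2}$;
2. *exponential variance model*, $V_\theta(\mu)=\theta_1e^{\theta_2\mu}$;
3. *polynomial variance model*, $V_\theta=\sum_j\theta_jP_j$, with known linearly independent real polynomials $P_j$.

Model 1 satisfies (M2) and (M4) for every $\Theta\subset(0,\infty)^2$ as in (M1). Indeed $a_\theta=0$, and $M_\theta(v)/v$ is a positive multiple of $v^{1/\theta_2-1}$. On $\Delta_S$ this has positive real part if $\theta_2\ge1$ and is bounded if $\theta_2<1$. In this model (M3) amounts to a lower bound on the sample variance of the means.

## 3. The estimators

**3.1. A preliminary estimator.** Fix $s>\max J$, with $s<S$ if (M4) is assumed. Let $p_v$ be the $N(0,v)$ density. Let $H=L^2(p_s)$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and orthonormal Hermite polynomials $e_0,e_1,\dots$. Put

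$$\ell_{\mu,v}(y)=\frac{p_v(y-\mu)}{p_s(y)},\qquad F(\theta,G)=\int\ell_{\mu,V_\theta(\mu)}\,dG(\mu)\in H .$$

For $\psi\in H$ and $0<v<2s$, the expectation of $\psi$ under $N(\mu,v)$ is

$$u_\psi(\mu,v)=\langle\psi,\ell_{\mu,v}\rangle .$$

Split the sample by independent fair coin tosses $\xi_i\in\{0,1\}$. With $K=\lceil\log^2n\rceil$, let

$$\hat F=\frac2n\sum_{i=1}^n\xi_i\sum_{k\le K}e_k(y_i)e_k .$$

The preliminary estimator $(\tilde\theta,\tilde G)$ is a measurable minimizer of $\|\hat F-F(\theta,G)\|$ over $\Theta\times\mathcal G$.

**3.2. A one-step correction.** Let $\hat\psi$ be the vector of $d$ polynomials of degree at most $K$ that has least norm subject to

$$\sup_{\mu\in I}|u_\psi(\mu,V_{\tilde\theta}(\mu))|\le\frac1n,\qquad \big|\langle\psi,\dot F(\tilde\theta,\tilde G)^T\rangle-\mathrm{Id}\big|\le\frac1n .\tag{3.1}$$

This is a convex program. If it is infeasible, set $\hat\psi=0$. Following the sample splitting scheme of Bickel (1982), define

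$$\hat\theta=\tilde\theta+\frac2n\sum_i(1-\xi_i)\hat\psi(y_i),\qquad \hat\Sigma=\frac4n\sum_i(1-\xi_i)\hat\psi(y_i)\hat\psi(y_i)^T .$$

Neither covariates nor the order of the observations are used.

## 4. Asymptotic properties and minimax rates

Suprema below are over all $\theta\in\Theta$ and all means allowed by (M1) and (M3). A sequence of such values, indexed by $n$, is called admissible. We begin with the preliminary estimator.

**Theorem 4.1.** *Under* (M1)–(M3) *there is $\gamma\in(0,1)$ such that*

$$\sup E|\tilde\theta-\theta|=O\big((\log n/\sqrt n)^\gamma\big).$$

*In models 1 and 2 this holds for every $\gamma<1$.*

The central result is that the correction removes the whole loss in rate.

**Theorem 4.2.** *Under* (M1)–(M4),

$$\sup E|\hat\theta-\theta|=O(n^{-1/2}).$$

*Along every admissible sequence, $\hat\Sigma$ and $\hat\Sigma^{-1}$ are bounded in probability and*

$$\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta)\to_{\mathcal L}N(0,\mathrm{Id}).$$

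Let $\mathcal R_n=\inf\sup E|\check\theta-\theta|$, the infimum being over all, possibly randomized, estimators $\check\theta$.

**Theorem 4.3.** *Assume* (M1) *and* (M3) *in one of models 1–3. Let $V=V_{\theta^0}$ satisfy $V>0$ and $V'\ne0$ on $I$. Let $\Theta$ be a sufficiently small closed ball centered at $\theta^0$, and let $\kappa$ be sufficiently small.*

(a) *In model 1 with $\theta_2^0>0$, $\mathcal R_n\asymp n^{-1/2}$.*

(b) *In model 1 with $\theta^0_2<0$, and in model 2, $\sqrt n\,\mathcal R_n\to\infty$.*

(c) *In model 3, put $\bar v=\max_IV$, and let $W$ be the connected component containing $I$ of*

$$\{z\in\mathbb C:|V(z)-\bar v|<\bar v\}.$$

*If $V'$ has no zero in $\overline W$, then $\mathcal R_n\asymp n^{-1/2}$. If $V'$ has a zero in $W$, then $\sqrt n\,\mathcal R_n\to\infty$. If in the latter case $V$ is quadratic, then $\mathcal R_n\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$ and all large $n$.*

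By Theorem 4.1, the loss in (b) is smaller than every power of $n$. Part (c) leaves open only the case in which $V'$ vanishes on $\partial W$ but not in $W$.

For a quadratic, the critical point lies in $W$ exactly when the critical value lies in $(0,2\bar v)$, and in $\overline W$ exactly when it lies in $[0,2\bar v]$. In example (B) the critical values are $-\theta_1^2/(4\theta_2)$ (there is none if $\theta_2=0$) and $\theta_1$. In example (C) one compares $\theta/4$ with $2\theta b_1(1-b_1)$. This gives the assertions of the Introduction.

## 5. Tests for the form of the variance function

Let $\Xi$ be an $m\times d$ matrix of rank $m$. For the hypothesis $\Xi\theta=\zeta$, consider

$$T_n=n(\Xi\hat\theta-\zeta)^T(\Xi\hat\Sigma\Xi^T)^{-1}(\Xi\hat\theta-\zeta).$$

**Theorem 5.1.** *Assume* (M1)–(M4). *Along admissible sequences with $\Xi\theta=\zeta$, $T_n\to_{\mathcal L}\chi^2_m$. Along those with $\sqrt n|\Xi\theta-\zeta|\to\infty$, $T_n\to\infty$ in probability.*

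In model 1 one can thus test for a constant coefficient of variation, $\theta_2=2$, or for a variance proportional to the mean, $\theta_2=1$. The choice $\Xi=\mathrm{Id}$ gives confidence ellipsoids of diameter $O_p(n^{-1/2})$, with asymptotic coverage uniform in the means. The hypothesis of constant variance is not covered, since it violates (M2).

## 6. Auxiliary results and proof of Theorem 4.1

The letters $c,C$ denote positive constants that depend only on the model and on $s$. Call $u(\mu,v)$ *caloric* if $\partial_vu=\frac12\partial_\mu^2u$. The heat polynomials [Widder (1975)] are defined by $\sum_kh_k(x,t)z^k/k!=e^{zx+z^2t/2}$. Cauchy's estimate on $|z|^2=k/r$ gives

$$|h_k(x,t)|\le2(k+1)^{1/4}(k!\,r^k)^{1/2}e^{|x|\sqrt{k/r}},\qquad|t|\le r.\tag{6.1}$$

We have $e_k(y)=h_k(y,-s)/(k!s^k)^{1/2}$ and $u_{e_k}(\mu,v)=h_k(\mu,v-s)/(k!s^k)^{1/2}$. By (6.1), the $u_{e_k}$ and their derivatives decay geometrically in $k$ on compact subsets of $\mathbb C\times\Delta_s$.

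Hence $u_\psi$ extends to a holomorphic caloric function on $\mathbb C\times\Delta_s$, locally bounded by a multiple of $\|\psi\|$. Also, $\ell_{\mu,v}$ is a smooth $H$-valued function for $0<v<2s$. In particular, $F$ and $\dot F$ are jointly continuous in $(\theta,G)$, and $F$ has bounded second derivatives in $\theta$.

Let $\Omega'$ and $\Omega$ be bounded convex open neighborhoods of $J$ in $\mathbb C$, with $\overline{\Omega'}\subset\Omega$. Let $\mathcal U(C)$ be the set of holomorphic caloric functions on $\mathbb C\times\Omega'$ that are real for real arguments and bounded by $C$ for $|\mu|\le1$. The first lemma is a variant of the classical sideways solution of the heat equation.

**Lemma 6.1.** *Let $M,\tilde M,\varphi$ be holomorphic on $\Omega$, real on $J$ and bounded by $B$. There is $C=C(B,\Omega,\Omega')$ such that:*

(i) *some $u\in\mathcal U(C)$ satisfies $u(M(v),v)=\varphi(v)$;*

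(ii) *if $D=\tilde M-M\not\equiv0$, some $u\in\mathcal U(C)$ satisfies*

$$u(M(v),v)=0,\qquad u(\tilde M(v),v)\ge D(v)^2/\sup\nolimits_\Omega|D|,\qquad v\in J.$$

*Proof.* For $\omega\ge1$ write $u(M(v)+x,v)=e^{\omega^2v/2-M'(v)x}w(x,v)$. Then $u$ is caloric if and only if

$$w_{xx}-\omega^2w=Tw,\qquad T=2\partial_v+M'^2-2xM''.$$

Put $\sigma(x)=\sinh(\omega x)/\omega$. Given holomorphic $\varphi_0,\varphi_1$ bounded by 1 on $\Omega$, define

$$w_0=\varphi_0\cosh\omega x+\varphi_1\sigma(x),\qquad w_{j+1}(x,v)=\int_0^x\sigma(x-y)(Tw_j)(y,v)\,dy .$$

Apply Cauchy's estimate in $v$ on $j$ nested domains at distances of order $1/j$. For $|x|\le L$ and $v\in\Omega'$ this gives

$$|w_j(x,v)|\le(C_Lj)^j(\sigma^{*j}*m)(|x|),\qquad m(r)=\sup|\varphi_0|\cosh\omega r+\sigma(r).$$

Here the convolutions are on $[0,\infty)$, and $C_L$ does not depend on $\omega$. Since $\sigma(r)\le re^{\omega r}$, we have $(\sigma^{*j}*m)(r)\le2e^{\omega r}r^{2j}/(2j)!$. So $w=\sum w_j$ converges locally uniformly on $\mathbb C\times\Omega'$ and solves the equation, with $w(0,\cdot)=\varphi_0$. Taking $\omega=1$, $\varphi_1=0$ and $\varphi_0$ proportional to $e^{-v/2}\varphi$ proves (i).

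For (ii), take $\varphi_0=0$ and $\varphi_1=D/\sup|D|$. The inequalities $\sigma(y)\le e^{\omega y}/\omega$ and $e^{\omega y}\sigma(r-y)\le\sigma(r)$, for $0\le y\le r$, give

$$(\sigma^{*j}*\sigma)(r)\le\frac{r^j\sigma(r)}{j!\,\omega^j}.$$

Thus, for real $|x|\le2B$ and all large $\omega$,

$$|w(x,v)-\varphi_1(v)\sigma(x)|\le C_1x\sigma(x)/\omega,$$

with $C_1$ free of $\omega$. Fix such an $\omega\ge4BC_1$. At $x=D(v)$ we get $w\ge D(v)^2/(2\sup|D|)$. Multiplying $u$ by a constant completes the proof. □

**Lemma 6.2.** *There is $\gamma\in(0,1)$ such that, for $u\in\mathcal U(1)$ and signed measures $\Gamma$ on $I\times J$ of total variation at most 3,*

$$\Big|\int u\,d\Gamma\Big|\le C\Big\|\int\ell_{\mu,v}\,d\Gamma\Big\|^\gamma .$$

*If $\Omega'=\{|v-s|<r\}$, then $\gamma$ can be made to tend to 1 as $r\uparrow s$.*

*Proof.* The functions $A_i=\partial_\mu^iu(0,\cdot)$, $i=0,1$, are bounded by 1, and the heat equation gives

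$$u(\mu,v)=\sum_{i=0}^1\sum_{k\ge0}(2\partial_v)^kA_i(v)\frac{\mu^{2k+i}}{(2k+i)!}.\tag{6.2}$$

Replace each $A_i$ by its Chebyshev expansion on $J$, truncated at degree $N$. For some $\rho<1<R$, the error is $O(\rho^N)$ on a fixed complex neighborhood of $J$, and the truncations are $O(R^N)$ on $\Delta_s$.

Formula (6.2) now defines a caloric polynomial. It equals $u_{\psi_N}$, where $\psi_N$ is its restriction to $v=0$. By Cauchy's estimate, $|u_{\psi_N}-u|\le C\rho^N$ on $I\times J$.

A term $(v-s)^j$ in $A_i$ produces $h_{2j+i}(\mu,v-s)/(2j+2i-1)!!$. Its contribution to $\psi_N$ has norm at most $C(j+1)^{1/2}s^j$. So $\|\psi_N\|\le CR^N$, after an arbitrarily small increase of $R$. With $\delta=\|\int\ell\,d\Gamma\|$ we obtain $|\int u\,d\Gamma|\le C(R^N\delta+\rho^N)$. Optimizing over $N$ gives $\gamma=\log(1/\rho)/\log(R/\rho)$.

For the disk, use Taylor polynomials at $s$. Fix $r_0<s$ with $J\subset\{|v-s|<r_0\}$. Then $\rho=r_0/r$ and any $R>s/r$ will do. □

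**Lemma 6.3.** *Under* (M2) *there is $\gamma\in(0,1)$ such that, for $\theta,\theta'\in\Theta$, $G,G'\in\mathcal G$ and signed measures $\nu$ on $I$ of total variation at most 3,*

$$|\theta-\theta'|\le C\|F(\theta,G)-F(\theta',G')\|^\gamma,\tag{6.3}$$

$$\|\dot F(\theta,\nu)\|\le C\|F(\theta,\nu)\|^\gamma.\tag{6.4}$$

*In models 1 and 2,* (6.3) *holds for every $\gamma<1$.*

*Proof.* Choose $\Omega$, with closure in $\Delta_s$, on which $M_\theta$, $\dot M_\theta$ and $1/M_\theta'$ are holomorphic and uniformly bounded.

Let $\theta\ne\theta'$ and $D=M_{\theta'}-M_\theta$. Then $\sup_\Omega|D|\le C|\theta-\theta'|$, and

$$|D(V_{\theta'}(\mu))|=|M_\theta(V_\theta(\mu))-M_\theta(V_{\theta'}(\mu))|\ge c|V_\theta(\mu)-V_{\theta'}(\mu)|.$$

Take $u$ from Lemma 6.1(ii). Let $\Gamma$ be the lift of $G'$ to the graph of $V_{\theta'}$ minus the lift of $G$ to the graph of $V_\theta$. The definition of $\mathcal G$ gives $\int u\,d\Gamma\ge c|\theta-\theta'|$, and Lemma 6.2 gives (6.3). In models 1 and 2, $M_\theta$ and $\dot M_\theta$ are holomorphic in the right half-plane, so this argument works with disks approaching $\Delta_s$.

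For $\|\psi\|\le1$ we have $\langle\psi,\dot F(\theta,\nu)\rangle=\int\varphi(V_\theta(\mu))\,d\nu$, where

$$\varphi(v)=-(\partial_vu_\psi)(M_\theta(v),v)\,\dot M_\theta(v)/M_\theta'(v).$$

This function is holomorphic and uniformly bounded on $\Omega$. Lemmas 6.1(i) and 6.2, applied to each component, give (6.4). □

*Proof of Theorem 4.1.* Since $s>\max J$, the functions $\ell_{\mu,v}$ with $(\mu,v)\in I\times J$ are uniformly bounded. For $k\le K$, the $k$th coefficient of $\hat F$ is therefore an unbiased estimate of that of $F(\theta,G_n)$, with variance at most $C/n$. The omitted coefficients decay geometrically. By the definition of the minimizer,

$$E\|F(\tilde\theta,\tilde G)-F(\theta,G_n)\|^2\le4E\|\hat F-F(\theta,G_n)\|^2\le CK/n.\tag{6.5}$$

Now apply (6.3). □

## 7. A reflection principle and proofs of Theorems 4.2 and 5.1

The first lemma shows that an unbiased estimator of zero is determined by its values to the left of $M(0+)$. It holds for any $s>0$.

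**Lemma 7.1.** *Let $M$ be increasing and real analytic on $(0,2s)$, and let $a=M(0+)\ge-\infty$. Suppose that $\psi\in L^2(p_s)$ and that $u_\psi(M(v),v)=0$ on an interval. Then, for $0<v<2s$ and a Brownian motion $X$ started at $\mu<M(v)$,*

$$u_\psi(\mu,v)=E\big[\psi(X_v);\ X_r<M(v-r)\text{ for all }r<v\big].\tag{7.1}$$

*If $a=-\infty$, or if $\psi=0$ a.e. on $(-\infty,a)$, then $\psi=0$.*

*Proof.* By analyticity, $u_\psi(M(v),v)=0$ on all of $(0,2s)$. Let $\tau$ be the first $r$ with $X_r=M(v-r)$. The strong Markov property gives

$$E[\psi(X_v);\tau<v]=E[u_\psi(X_\tau,v-\tau);\tau<v]=0,$$

which proves (7.1). On the event in (7.1), $X_v\le a$. In the two stated cases, the entire function $u_\psi(\cdot,v)$ therefore vanishes on a half-line, and hence everywhere. Uniqueness of Laplace transforms gives $\psi=0$. □

Assume (M2) and (M4) for the rest of this section. Put $a_*=\min_\Theta a_\theta-1$ and $\mathcal C=C_c^\infty(-\infty,a_*)$.

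**Lemma 7.2 (Reflection principle).** *For $\theta\in\Theta$ and $\chi\in\mathcal C$, there is a unique $\psi=\psi_{\theta,\chi}\in H$ with*

$$\psi=\chi\text{ on }(-\infty,a_\theta),\qquad u_\psi(M_\theta(v),v)=0\text{ for }v\in J.$$

*For fixed $\chi$, it is bounded in norm and weakly continuous in $\theta$.*

*Proof.* Measure $y$ from $a_\theta$, and put

$$f_v(y)=p_v(y-M_\theta(v)+a_\theta),\qquad w(y)=\exp\{y^2/(2S)+2C_0y\}.$$

The map $v\mapsto z=1/v-1/(2S)$ takes $\Delta_S$ onto the right half-plane. By (M4), the function $\eta(z)=(M_\theta(v)-a_\theta)/v+C_0$ has nonnegative real part there.

Take $v_1,\dots,v_N\in J$, with corresponding real values $z_j$ and $\eta_j$. The product $f_{v_j}f_{v_k}w$ is proportional to $\exp\{-(z_j+z_k)y^2/2+(\eta_j+\eta_k)y\}$. Hence

$$\int y\,f_{v_j}f_{v_k}w\,dy=\frac{\eta_j+\eta_k}{z_j+z_k}\int f_{v_j}f_{v_k}w\,dy.\tag{7.2}$$

Pick's theorem [see Donoghue (1974)] states that the matrix with entries $(\eta(z_j)+\overline{\eta(z_k)})/(z_j+\bar z_k)$ is positive semidefinite whenever $\eta$ is holomorphic with nonnegative real part on the right half-plane. The second factor in (7.2) is a Gram matrix. By Schur's product theorem, their entrywise product is positive semidefinite. So every real linear combination $f$ of the $f_v$ satisfies

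$$\int_{-\infty}^0|y|f^2w\,dy\le\int_0^\infty yf^2w\,dy.\tag{7.3}$$

Write $\|\chi\|_*^2=\int\chi^2/(|y|w)\,dy$. By the Cauchy–Schwarz inequality and (7.3),

$$\Big|\int\chi f\,dy\Big|\le\|\chi\|_*\Big(\int_0^\infty yf^2w\,dy\Big)^{1/2}.$$

The Riesz representation theorem gives a function $\chi^+$ on $(0,\infty)$ with $\|\chi^+\|_*\le\|\chi\|_*$ and $\int\chi^+f=\int\chi f$ for all such $f$. Take $\psi=\chi-\chi^+$. Since $s<S$, the function $|y|w(y)p_s(y+a_\theta)$ is bounded. Thus $\psi$, translated back, has $H$-norm bounded uniformly in $\theta$.

Uniqueness follows from Lemma 7.1. If $\theta_m\to\theta$, every weak limit point of $\psi_{\theta_m,\chi}$ has the two defining properties at $\theta$. This gives weak continuity. □

We must still show that these estimating functions detect changes of $\theta$.

**Lemma 7.3.** *Fix $\theta$, and let $\nu$ be a finite signed measure on $J$. If*

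$$\int(\partial_\mu u_{\psi_{\theta,\chi}})(M_\theta(v),v)\,d\nu(v)=0\quad\text{for all }\chi\in\mathcal C,$$

*then $\nu=0$.*

*Proof.* We construct a solution of the backward heat equation with boundary data proportional to $\nu$, and show that it vanishes. Translate so that $a_\theta=0$ and $a_*\le-1$. Write $M=M_\theta$, set $M(t)=0$ for $t\le0$, and let

$$\mathcal D=\{(x,t):-1<t<s,\ x<M(t)\}.$$

For $v\in J$ and $0<\varepsilon<1/4$, start a Brownian motion $X$ at $M(v)-\varepsilon$, and kill it when $X_r=M(v-r)$. Let $k_\varepsilon(v;x,t)$ be its density at time $v-t$, with $k_\varepsilon=0$ for $t\ge v$. A surviving path stays below $M(v)$. With $z=M(v)-x$, the ordinary reflection principle therefore gives

$$0\le k_\varepsilon\le p_{v-t}(z-\varepsilon)-p_{v-t}(z+\varepsilon)\le\int_{-\varepsilon}^\varepsilon|p'_{v-t}(z+r)|\,dr .$$

Put $\Phi_\varepsilon=\varepsilon^{-1}\int k_\varepsilon\,d\nu(v)$. Since $\int|p_t'|^{4/3}dx=Ct^{-5/6}$, these functions are bounded in $L^{4/3}(\mathcal D)$. They are also uniformly bounded for $x<-1/2$, and they vanish for $t>\max J$. Let $\Phi$ be a weak limit along a sequence $\varepsilon\to0$. It inherits the last two properties.

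Let $U\in C_c^\infty(\mathbb R\times(-1,s))$ vanish on the curve $x=M(t)$. Dynkin's formula gives

$$U(M(v)-\varepsilon,v)=\iint_{\mathcal D}k_\varepsilon\,(U_t-\tfrac12U_{xx}).$$

Dividing by $\varepsilon$, integrating and passing to the limit, we get

$$\iint_{\mathcal D}\Phi\,(U_t-\tfrac12U_{xx})=-\int U_x(M(v),v)\,d\nu(v).\tag{7.4}$$

In particular, $\Phi_t+\frac12\Phi_{xx}=0$ weakly in $\mathcal D$. So $\Phi$ is smooth there, and analytic in $x$.

For $\chi\in\mathcal C$, (7.1) and Dynkin's formula applied to $\chi$ give

$$u_{\psi_{\theta,\chi}}(M(v)-\varepsilon,v)=\frac12\iint_{t>0}k_\varepsilon\chi''.$$

The same limit, together with the hypothesis, yields

$$0=\frac12\iint_{t>0}\Phi\chi''=-\iint_{t>0}\Phi_t\chi=\int\Phi(x,0)\chi(x)\,dx.$$

Thus $\Phi(x,0)=0$ for $x<a_*$.

Since $\Phi$ is bounded for $x\le a_*$, stopping a Brownian motion at $a_*$ gives, for $z>0$,

$$\Phi(a_*-z,t)=\int_t^s\Phi(a_*,r)\,\frac{z\,e^{-z^2/(2(r-t))}}{\sqrt{2\pi(r-t)^3}}\,dr .$$

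At $t=0$ this is $z$ times a Laplace transform in the variable $1/(2r)$, evaluated at $z^2$. It vanishes for all $z$, so $\Phi(a_*,r)=0$ for $r>0$. The same formula then gives $\Phi=0$ for $x<a_*$ and $t>0$. By analyticity in $x$, $\Phi=0$ on $\mathcal D\cap\{t>0\}$.

Finally, in (7.4) take $U=(x-M(t))\varphi(t)$ with $\varphi\in C_c^\infty(0,s)$, cut off for large $|x|$. This gives $\int\varphi\,d\nu=0$. □

**Lemma 7.4.** *For every $(\theta,G)\in\Theta\times\mathcal G$ there is $\psi\in H^d$ with*

$$\|\psi\|\le C,\qquad u_\psi(\mu,V_\theta(\mu))=0\text{ on }I,\qquad\langle\psi,\dot F(\theta,G)^T\rangle=\mathrm{Id}.$$

*Moreover,* (6.3) *holds with $\gamma=1$.*

*Proof.* Let $u=u_{\psi_{\theta,\chi}}$, and let $\bar G$ be the image of $G$ under $V_\theta$. On the curve $\mu=M_\theta(v)$ we have $\partial_vu=-M_\theta'\partial_\mu u$ and $\dot V_\theta=-\dot M_\theta/M'_\theta$. Hence

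$$\langle\psi_{\theta,\chi},\dot F(\theta,G)\rangle=\int(\partial_\mu u)(M_\theta(v),v)\,\dot M_\theta(v)\,d\bar G(v).$$

Suppose that $\lambda\in\mathbb R^d$ is orthogonal to all these vectors. Lemma 7.3 gives $\lambda^T\dot V_\theta=0$ $G$-almost everywhere. But $G\in\mathcal G$ implies $\int(\lambda^T\dot V_\theta)^2dG\ge\kappa|\lambda|^2$, first for interior $\theta$ and then for all $\theta$ by continuity. So $\lambda=0$.

Some $\chi_1,\dots,\chi_d$ therefore give an invertible matrix. By weak continuity of $\psi_{\theta,\chi}$ and norm continuity of $\dot F$, its inverse stays bounded near $(\theta,G)$. Multiplying by the inverse and using compactness proves the first assertion.

Now take $\psi$ for the pair $(\theta,G')$. Then

$$\langle\psi,F(\theta',G')-F(\theta,G)\rangle=\langle\psi,F(\theta',G')-F(\theta,G')\rangle=\theta'-\theta+O(|\theta'-\theta|^2).$$

If $\|F(\theta',G')-F(\theta,G)\|$ is small, (6.3) lets us absorb the remainder. Otherwise the required bound is trivial. □

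*Proof of Theorem 4.2.* Truncate at degree $K$ the Hermite expansion of the function given by Lemma 7.4 for $(\tilde\theta,\tilde G)$. The resulting errors in (3.1) are $O(e^{-cK})=o(1/n)$. So for large $n$ the program is always feasible, and $\|\hat\psi\|\le C$.

Let $G_n'$ put mass $2(1-\xi_i)/n$ at $g_i$, and set

$$\delta=\|F(\tilde\theta,\tilde G)-F(\theta,G_n)\|+\|F(\theta,G_n'-G_n)\|+1/n .$$

Then $\delta$ is bounded, and $E\delta^2\le CK/n$ by (6.5) and the independence of the $\xi_i$. Lemma 7.4 gives $|\tilde\theta-\theta|\le C\delta$. Hence $\|F(\tilde\theta,\tilde G-G_n')\|\le C\delta$, and (6.4) and (3.1) yield

$$Q:=\langle\hat\psi,\dot F(\theta,G_n')^T\rangle=\mathrm{Id}+O(\delta^\gamma).\tag{7.5}$$

Condition on all $\xi_i$ and on the observations with $\xi_i=1$. By (3.1), (7.5) and a Taylor expansion, the conditional bias of $\hat\theta$ is

$$\tilde\theta-\theta+\langle\hat\psi,F(\theta,G_n')\rangle=O(n^{-1}+\delta^{1+\gamma}).$$

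Its expected absolute value is $o(n^{-1/2})$. The conditional covariance of $\sqrt n\,\hat\theta$ is

$$\Sigma_n=\frac4n\sum_i(1-\xi_i)\operatorname{cov}\hat\psi(y_i),$$

which is bounded because $\|\hat\psi\|\le C$. This proves the risk bound.

For a unit vector $\lambda$, the number $\lambda^TQ\lambda$ is the $G_n'$-integral of the covariance between $\lambda^T\hat\psi$ and the score of $N(\mu,V_\theta(\mu))$ in the direction $\lambda$. So $\lambda^TQ\lambda\le C(\lambda^T\Sigma_n\lambda)^{1/2}$. By (7.5), $\Sigma_n\ge c\,\mathrm{Id}$ with probability tending to 1.

Cramér's inequality $|e_k(y)|\le1.09\,e^{y^2/(4s)}$ gives $|\hat\psi(y)|\le C\sqrt K e^{y^2/(4s)}$. Choose $r\in(2,4]$ with $r\max J<2s$. The conditional $r$th moments of the $\hat\psi(y_i)$ with $\xi_i=0$ are then $O(K^{r/2})$. Since $n^{1-r/2}K^{r/2}\to0$, Lyapunov's central limit theorem applies conditionally.

The conditional means of these $\hat\psi(y_i)$ are $O(\delta)$. For independent centered variables and $1\le p\le2$, one has $E|\sum X_i|^p\le2\sum E|X_i|^p$ [von Bahr and Esseen (1965)]. With $p=r/2$ this gives $\hat\Sigma-\Sigma_n\to0$ in probability, and the remaining assertions follow. □

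*Proof of Theorem 5.1.* The conditional argument just given applies equally to $\Xi\hat\theta$. It shows that $\sqrt n(\Xi\hat\Sigma\Xi^T)^{-1/2}\Xi(\hat\theta-\theta)$ is asymptotically standard normal. Both assertions follow, since $\hat\Sigma$ is bounded in probability. □

## 8. Proof of Theorem 4.3

Change signs if necessary so that $V$ is increasing. Condition (M2) holds for small $\Theta$ by the inverse function theorem. Let $G_0$ be the uniform law on $I$. The components of $\dot V_{\theta^0}$ are linearly independent on $I$. So, for small $\Theta$ and $\kappa$, the set $\mathcal G$ contains a weak neighborhood of $G_0$.

**Upper bounds.** Model 1 with a positive exponent was checked in Section 2. In model 3, suppose that $V'$ has no zero in $\overline W$. Then $V$ is a local homeomorphism at each point of $\overline W$, so $\overline W$ is a whole component of the compact set $\{|V-\bar v|\le\bar v\}$. For small $\varepsilon$, the component of $\{|V-\bar v|<\bar v+\varepsilon\}$ containing it therefore has no critical point. On that component $V$ is a proper unbranched map onto a disk, and hence is biholomorphic.

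By Rouché's theorem, for $\theta$ near $\theta^0$ the inverse $M_\theta$ is univalent, and analytic in $\theta$, on a fixed disk containing $\overline{\Delta_S}$ for some $S>\bar v$. It is real and increasing on the real diameter, and $(M_\theta(v)-M_\theta(0))/v$ is uniformly bounded on $\Delta_S$. For small $\Theta$ we may take $\max J<S$. Thus (M4) holds and Theorem 4.2 applies.

**Reduction of the lower bounds.** We use the familiar principle that completeness implies zero information [see, e.g., Chamberlain (2010)]. Fix an interior point $\theta$ of $\Theta$; constants may now depend on it. Write $V=V_\theta$ and $\bar v=\max_IV$. Let $f_\mu$ be the $N(\mu,V(\mu))$ density, let $f=\int f_\mu\,dG_0$, and let $\dot l=\partial\log f/\partial\theta_1$.

For each $s'<\bar v$, $f$ dominates a positive multiple of $p_{s'}$. The facts following (6.1), applied with $s'$, have two consequences. For $\psi\in L^2(f)$, the function $u_\psi$ is holomorphic on $\mathbb C\times\Delta_{\bar v}$ and locally bounded by a multiple of $\|\psi\|_f$. Also, $p_v(\cdot-\mu)/f$ is a smooth $L^2(f)$-valued function for $0<v<2\bar v$.

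For bounded measurable $\alpha$ put

$$\Lambda\alpha=\frac1f\int\alpha(\mu)f_\mu\,dG_0,\qquad m_\psi(\mu)=u_\psi(\mu,V(\mu)).$$

Then $\langle\psi,\Lambda\alpha\rangle_f=\int\alpha\,m_\psi\,dG_0$.

**Lemma 8.1.** *There are $c_0>0$ and $n_0$ with the following property. Suppose that $\|\dot l-\Lambda\alpha\|_f\le\tau$ and $|\alpha|\le A$, where $A\ge1$. If $n\ge n_0$, $t>0$, $tA\le c_0$ and $\sqrt n(t\tau+t^2A)\le c_0$, then $\mathcal R_n\ge t/10$.*

*Proof.* Center $\alpha$ under $G_0$. This at most doubles its bound. It does not increase $\|\dot l-\Lambda\alpha\|_f$, because $\Lambda1=1$ and $\dot l$ has mean zero.

Compare the parameter $\theta$, with means drawn independently from $G_0$, and the parameter $\theta+(t,0,\dots,0)^T$, with means drawn independently from $(1-t\alpha)G_0$. The density $f_t$ of one observation in the second case satisfies

$$\|f_t/f-1\|_f\le t\tau+Ct^2A.$$

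For small $c_0$, the laws of the two samples thus have total variation distance at most $1/2$. For small $c_0$ and large $n_0$, Chebyshev's inequality gives $P(G_n\notin\mathcal G)\le1/20$ in both cases. The probabilities that an estimator errs by at least $t/2$ sum to at least $1/2$. Therefore $1/2\le4\mathcal R_n/t+1/10$. □

Taking $\alpha=0$ gives $\mathcal R_n\ge cn^{-1/2}$. This finishes (a) and the first assertion of (c).

Call $\theta$ *complete* if $\psi\in L^2(f)$ and $m_\psi=0$ on $I$ imply $\psi=0$. The range of $\Lambda$ is then dense. For each $\tau>0$, Lemma 8.1 applies with $t=c_0/(2\tau\sqrt n)$ for all large $n$. So a single complete interior point gives $\sqrt n\,\mathcal R_n\to\infty$.

**Proof of (b).** Here $M(v)=-(v/\theta_1)^{1/\theta_2}$ with $\theta_2<0$, or $M(v)=\log(v/\theta_1)/|\theta_2|$. In both cases $M(0+)=-\infty$. Lemma 7.1, used with some $s'\in(\bar v/2,\bar v)$ in place of $s$, shows that $\theta^0$ is complete.

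**A critical point in $W$.** We take $\theta=r\theta^0$ with $r$ near 1. This changes neither $W$ nor the critical points. Let $z\in W$ be a critical point, and put $q=V''(z)/2$, which is proportional to $r$.

We use the local expansion of a caloric function in heat polynomials, as in the study of nodal sets [see Poláčik and Šverák (2008)]. Group the Taylor series of $u_\psi(z+x,V(z)+t)$ by degree, giving $x$ weight 1 and $t$ weight 2. Each group is caloric, and so is determined by its restriction to $t=0$. Hence

$$u_\psi(z+x,V(z)+t)=\sum_{k\ge0}c_kh_k(x,t).\tag{8.1}$$

Suppose that $\psi\ne0$ and $m_\psi=0$ on $I$. Then $m_\psi=0$ on $W$. If $c_k$ is the first nonzero coefficient in (8.1), then

$$m_\psi(z+x)=c_kh_k(1,q)x^k+O(x^{k+1}),$$

so $h_k(1,q)=0$. Since $h_k(1,0)=1$, the zeros of all the polynomials $h_k(1,\cdot)$ form a countable set that does not contain 0. Thus $r\theta^0$ is complete for all but countably many $r$. This proves the second assertion of (c).

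**Quadratic $V$.** We first show that, for almost every real $q$, there is $c>0$ with

$$|h_k(1,q)|\ge c^{k+1}\sqrt{k!}\quad\text{for all }k.\tag{8.2}$$

For $q>0$, all terms of $h_k(1,q)$ are positive, and the term of highest degree suffices.

For $q<0$, put $x=|q|^{-1/2}$ and $E_k(x)=h_k(x,-1)/\sqrt{k!}$. Then $h_k(1,q)=|q|^{k/2}\sqrt{k!}\,E_k(x)$. The recurrence $\sqrt kE_{k-1}=xE_k-\sqrt{k+1}E_{k+1}$ and $E_0=1$ give

$$\max(|E_{k-1}|,|E_k|)\ge(x+2)^{-k}.$$

By the Borel–Cantelli lemma, almost every $x$ is at distance at least $c(x)k^{-3}$ from the zeros of $E_k$ for all $k\ge1$. For such $x$,

$$\sqrt k\,|E_{k-1}|=|E_k'|\le Ck^4|E_k|,$$

and (8.2) follows. Fix $r$ near 1 for which (8.2) holds.

We use the two-constants theorem in the following form [see Ransford (1995)]. Suppose that a holomorphic function on a connected open set obeys fixed local bounds, and is at most $\varepsilon$ in modulus on a fixed segment. Then it is at most $C\varepsilon^\beta$ on any fixed compact subset, for some $\beta\in(0,1)$. Below, $\beta$ may decrease from line to line.

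Let $\|\psi\|_f\le1$ and $\varepsilon=\int|m_\psi|\,dG_0$. Since $m_\psi'$ is bounded on $I$, we have $\sup_I|m_\psi|\le C\varepsilon^{1/2}$. Thus $|m_\psi|\le C\varepsilon^\beta$ on a disk about $z$. As $V$ is quadratic, (8.1) gives exactly

$$m_\psi(z+x)=\sum_kc_kh_k(1,q)x^k .$$

Cauchy's estimate and (8.2) yield $|c_k|\le C^{k+1}\varepsilon^\beta/\sqrt{k!}$. By (6.1), $|u_\psi|\le C\varepsilon^\beta$ on a fixed polydisk about $(z,V(z))$. Applying the two-constants theorem in each variable, and then Cauchy's estimate, gives $|\partial_vu_\psi|\le C\varepsilon^\beta$ on $I\times V(I)$.

With $m=1/\beta-1$ and any $\tau\in(0,1)$, it follows that

$$|\langle\psi,\dot l\rangle_f|\le C\varepsilon^\beta\le\tau/2+A\varepsilon,\qquad A=C'\tau^{-m}.$$

The distance from $\dot l$ to the convex set $\{\Lambda\alpha:|\alpha|\le A\}$ is therefore

$$\sup_{\|\psi\|_f\le1}\Big\{\langle\psi,\dot l\rangle_f-A\int|m_\psi|\,dG_0\Big\}\le\tau/2 .$$

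Apply Lemma 8.1 with $t=\tau^{m+1}$ and $\tau^{m+2}=cn^{-1/2}$, for small $c$. We obtain

$$\mathcal R_n\ge c'\,n^{-(m+1)/(2m+4)}.$$

Since $(m+1)/(2m+4)<1/2$, this completes the proof. □
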